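# Tight Bounds on the Efficiency of Public Rating Systems for Mutual Security

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Zhang and van der Schaar induce autonomous systems (ASs) to filter their outbound traffic by keeping one public rating bit per AS. Because of monitoring errors, their design loses an amount of order $g$ per AS, where $g$ is their efficiency loss factor. In this paper, we determine how much of this loss is avoidable. We assume that monitoring errors are independent and that each AS's filtering is worth more than its cost by a fixed margin. Let $h$ be the expected number of false alarms within an AS's discounting horizon, or 2 if that is larger. We prove that every incentive-compatible system whose state consists of public $K$-level ratings has long-run loss $\Omega(\min\{1,g\sqrt{(1+\log_K h)/h}\})$ per AS. This holds even if each rating is updated from all ratings, all signals and the date. We match the bound on every topology, provided that inbound benefits are bounded and exceed the cost by a fixed margin, the original full deployment design is feasible, and the number of ASs is at least a large constant times $\log_K h$. Under these conditions, one bit per AS can reduce the original loss by a factor of order $\sqrt{h/\log h}$, and by no more. If each rating is updated only from its own AS's rating and signal, the optimal loss is instead $\Theta(g/K+g/\sqrt h)$. Finally, suppose that the assessment period $T$ is also optimized and that the monitoring error is $\frac12(1+T)^{-\alpha}$. For large collections of patient ASs, the original design is then optimal up to a constant factor exactly when $\alpha\ge 1/2$.**

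## I. Introduction

An autonomous system (AS) that filters its outbound traffic pays for a service that only its neighbors enjoy. Xu, Zhang and van der Schaar [1] showed that a Rating Agency (RA) can sustain such outbound traffic control (OTC) with a very simple device. Each AS has a binary rating that records its latest monitoring signal, and traffic sent to low-rated ASs is filtered less well. Since compliant ASs are sometimes flagged by mistake, this design wastes protection. The waste is measured in [1] by the efficiency loss factor
$$g=\frac{\epsilon}{\delta(1-2\epsilon)},$$
where $\epsilon$ is the monitoring error and $\delta$ is the discount factor per period.

The design in [1] is optimized within a particular family. We ask how much better any public rating system can do with the same rating set, or with a larger one. The answer is governed by $h=\max\{2,\epsilon/(1-\delta)\}$. When $h$ is large, the RA would like to offset an AS's false alarms against its good periods, and to punish or reward only the balance. Two considerations determine how well this can be done.

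**Pooling of Ratings**: A single bit cannot hold a balance. However, the bits of $n$ ASs can hold one balance with $2^n$ values, for which all $n$ are jointly responsible. Each member is then exposed to the false alarms of the others, which multiplies the loss by about $\sqrt n$. Teams of about $\log_K h$ ASs suffice. Under the conditions of Theorem 3, this gives a loss of order
$$g\sqrt{\frac{1+\log_K h}{h}}. \tag{1}$$

**Memory of the Agency**: It is not clear that teams are the best use of $N$ ratings. The RA could hash the signals, use overlapping groups, react only to rare events, or change its code over time. Our main result is that no such scheme beats (1) by more than a constant factor. Incentives force the current ratings to carry information about the alarms of each of about $\log h$ past time scales. The smaller the loss, the more information each scale requires.

For fixed $\epsilon$, the optimal loss with binary ratings in a large collection is therefore of order $\sqrt{(1-\delta)\log(1/(1-\delta))}$. The rate $\sqrt{1-\delta}$ is familiar from repeated games with unrestricted memory [2][3]. What is new here is the cost of limited memory, determined up to constants that do not depend on the number of ASs or on the topology.

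Section II sets up the model. Section III proves the lower bounds, and Section IV constructs systems that match them. Section V applies both to the choice of the assessment period. Earlier work is reviewed in Section VI, and Section VII concludes.

## II. System Model

### *A. The security investment game*

We use the game of [1]. There are $N$ ASs, and AS $j$ sends traffic to AS $i$ at rate $\lambda_{j,i}\ge0$, with $\lambda_{i,i}=0$. Periods have length $T$, and the discount factor is $\delta=e^{-\beta T}$.

In each period, AS $j$ either deploys OTC ($a_j=1$), at cost $c$ per unit time, or does not ($a_j=0$). Its traffic to $i$ causes $i$ a recovery cost of $p_{j,i}\lambda_{j,i}$ per unit time. If $a_j=0$, then $p_{j,i}=\overline p$. If $a_j=1$, then $p_{j,i}\in[\underline p,\overline p]$ is the filtering quality recommended by the RA. As in [1], all qualities cost the same and the recommended one is used.

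We measure payoffs in units of $cT$, relative to the first-best outcome in which everyone deploys with quality $\underline p$. The payoff of AS $i$ in one period is then
$$u_i=(1-a_i)-\frac1c\sum_j(p_{j,i}-\underline p)\lambda_{j,i}.$$
Put $b_{j,i}=(\overline p-\underline p)\lambda_{j,i}/c$, $b_i^{\rm in}=\sum_jb_{j,i}$ and $b_i^{\rm out}=\sum_jb_{i,j}$. Note that $-b_i^{\rm in}\le u_i\le1$.

**Assumption 1**: There are constants $1<\underline b\le\overline b$ such that $b_i^{\rm out}\ge\underline b$ and $\underline b\le b_i^{\rm in}\le\overline b$ for all $i$.

After each period, the RA observes an alarm indicator $y_i\in\{0,1\}$ for every AS. The probability of $y_i=1$ is $\epsilon\in(0,1/2)$ if $i$ followed its recommendation, and $1-\epsilon$ otherwise. We take the errors to be independent across ASs and periods. Throughout,
$$r=1-\delta,\quad v=\epsilon(1-\epsilon),\quad D=\frac1{\delta(1-2\epsilon)},\quad g=\epsilon D,\quad h=\max\Big\{2,\frac\epsilon r\Big\}.$$

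### *B. The rating system*

**Definition 1**: A *public rating system* has a publicly known state $\theta_t$, which lies in a finite set $\Theta_t$ in period $t$. The recommended actions and filtering qualities are functions of $(t,\theta_t)$. The next state is drawn from a distribution that depends on $t$, $\theta_t$ and the period's alarm vector. The system uses *$B$ bits per AS* if $|\Theta_t|\le2^{BN}$ for all $t$. The value $B=\infty$ imposes no restriction.

**Definition 2**: A *$K$-level system* has $\Theta_t=\{1,\dots,K\}^N$, so that $B=\log_2K$. It has *separate assessment* if the initial ratings are independent and each AS's next rating depends only on the date, its own rating, its own alarm and independent randomness.

The design of [1] is a 2-level system with separate assessment. It keeps the set of deploying ASs fixed, whereas we let this set depend on the state.

### *C. The design problem*

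The *loss* of a system is its long-run excess security cost per AS when all ASs comply:
$$L=\limsup_{t\to\infty}\frac1{Nt}\sum_{k<t}\sum_i\mathbb E[-u_{i,k}].$$
In the notation of [1], this is $(J-J^{**})/(Nc)$. The RA minimizes $L$ over *incentive-compatible* (IC) systems, in which no AS gains by deviating at any date and state.

Let $W_{i,t}=\mathbb E[\sum_{k\ge0}\delta^ku_{i,t+k}\mid\theta_t]$ under compliance. A one-period deviation changes the current payoff by $2a_{i,t}-1$ and raises the alarm probability by $1-2\epsilon$. By the one-shot deviation principle, as in [1, Proposition 1], a system is IC if and only if, at all dates and states,
$$\mathbb E[W_{i,t+1}\mid\theta_t,y_{i,t}=0]-\mathbb E[W_{i,t+1}\mid\theta_t,y_{i,t}=1]\ \ge\ (2a_{i,t}-1)D. \tag{2}$$

**Assumption 2**: $D\le\min_ib_i^{\rm in}$.

This is the condition under which the full deployment design of [1] can be made IC. We need it only for the matching upper bounds.

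Our benchmark is equation (9) of [1]. If the set $P$ deploys, the loss of that design is
$$\frac gN\cdot\frac{\sum_{i\in P}b_i^{\rm out}}{\min_{i\in P}\sum_{j\in P}b_{j,i}}+\frac1N\sum_{i\notin P}(b_i^{\rm out}-1).$$
Under Assumption 1, this is at least $\min\{g,\underline b-1\}$ for every feasible $P$. Under both assumptions, full deployment has loss between $g$ and $\overline b\,g$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to positive factors depending only on $\underline b$ and $\overline b$. Define
$$\Phi(h,B)=\sqrt{\frac1h\Big(1+\frac{\log_2h}B\Big)}.$$
Since $\log_2h\le3h^{1/4}$, we have $\Phi(h,B)\le2h^{-1/8}$ whenever $B\ge h^{-1/2}$.

## III. Lower Bounds on the Efficiency Loss

In this section, we fix an IC system and assume only that $b_i^{\rm out}\ge\underline b>1$ for all $i$. All expectations are taken under compliance.

### *A. Continuation values*

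For a bounded array of random variables $X_{i,t}$, let $\langle X\rangle$ be the limit of $\frac1{Nt}\sum_{k<t}\sum_i\mathbb EX_{i,k}$ along a fixed non-principal ultrafilter. This average is linear, monotone and invariant under time shifts, and it satisfies the Cauchy–Schwarz inequality. Also $\langle-u\rangle\le L$.

Let $e=\langle1-a\rangle$ be the frequency of non-deployment. An AS that does not deploy saves 1 and causes recovery costs of at least $\underline b$. Moreover, $|u_i|\le-u_i+2(1-a_i)$. Hence
$$e\le\frac L{\underline b-1},\qquad\langle|u|\rangle\le\frac{\underline b+1}{\underline b-1}\,L. \tag{3}$$

Fix any $U>0$ with $DU\ge\langle|u|\rangle$. Let $\mathcal F_t$ be the history of states and alarms up to and including $\theta_t$. Omitting the index $i$, put
$$w_t=W_t/D,\qquad\bar w_t=\mathbb E[w_{t+1}\mid\mathcal F_t],\qquad\xi_t=\epsilon-y_t.$$
The series defining $W_t$ gives $\langle|w|\rangle\le U/r$, and the recursion $w_t=u_t/D+\delta\bar w_t$ gives $\bar w_t-w_t=r\bar w_t-u_t/D$. Therefore
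$$\langle|\bar w|\rangle\le U/r,\qquad\langle|\bar w-w|\rangle\le2U. \tag{4}$$
By (2),
$$\mathbb E[w_{t+1}\xi_t\mid\mathcal F_t]\ge v\quad\text{whenever }a_t=1. \tag{5}$$

The bounds in (4) control only first moments, and a system may provide incentives through rare large jumps. The next lemma passes to a bounded transform of $w_t$ whose second moments can be controlled.

**Lemma 1**: Let $R=8U/r$ and $V_t=R\tanh(w_t/R)$. Write $V_{t+1}-V_t=m_t+d_t$, where $d_t=\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]$. Then
$$\langle m^2\rangle\le32U^2/r,\qquad\langle|d|\rangle\le6U.$$
Moreover, there are variables $\zeta_t\ge0$ with $\langle\zeta\rangle\le v/8+4U$ such that $\mathbb E[m_t\xi_t\mid\mathcal F_t]\ge v-\zeta_t$ whenever $a_t=1$.

**Proof**: Let $\psi(z)=R^2\ln\cosh(z/R)$ and $f=\psi'$, so that $V_t=f(w_t)$. Then
$$|f|\le R,\qquad 0<f'\le1,\qquad f'(z)\ge1-|z|/R,\qquad|f''|\le2f'/R.$$
Consider the Taylor remainders
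$$\rho_t=\psi(w_{t+1})-\psi(\bar w_t)-f(\bar w_t)(w_{t+1}-\bar w_t)=\int_{\bar w_t}^{w_{t+1}}(w_{t+1}-z)f'(z)\,dz,$$
$$\rho'_t=f(w_{t+1})-f(\bar w_t)-f'(\bar w_t)(w_{t+1}-\bar w_t)=\int_{\bar w_t}^{w_{t+1}}(w_{t+1}-z)f''(z)\,dz.$$
We have $\rho_t\ge0$ and $|\rho'_t|\le2\rho_t/R$. The linear terms have conditional mean zero. By shift invariance and (4),
$$\langle\rho\rangle=\langle\psi(w)-\psi(\bar w)\rangle\le2RU,\qquad\text{so}\quad\langle|\rho'|\rangle\le4U.$$
Next,
$$(f(w_{t+1})-f(\bar w_t))^2=2\int_{\bar w_t}^{w_{t+1}}(f(z)-f(\bar w_t))f'(z)\,dz\le2\rho_t.$$
The conditional mean minimizes the conditional squared error, so $\langle m^2\rangle\le4RU=32U^2/r$. Since $d_t=f(\bar w_t)-f(w_t)+\mathbb E[\rho_t'\mid\mathcal F_t]$, we also get $\langle|d|\rangle\le6U$.

Finally,
$$\mathbb E[m_t\xi_t\mid\mathcal F_t]=f'(\bar w_t)\,\mathbb E[w_{t+1}\xi_t\mid\mathcal F_t]+\mathbb E[\rho'_t\xi_t\mid\mathcal F_t].$$
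By (4) and (5), the choice $\zeta_t=v|\bar w_t|/R+\mathbb E[|\rho'_t|\mid\mathcal F_t]$ has the stated properties. □

Thus, in a system with small loss, each $V_{i,t}$ is close to a martingale of limited variance that responds to the alarms of AS $i$.

### *B. Information stored at one time scale*

Let $H$ denote entropy in nats. For $t\ge2\tau$, define
$$I_\tau(t)=H(\theta_t\mid\mathcal F_{t-2\tau})-H(\theta_t\mid\mathcal F_{t-\tau}).$$
This is the information that the current state holds about periods $t-2\tau,\dots,t-\tau-1$, given everything before them.

**Lemma 2**: Suppose that $e\le1/8$ and $U\le v/32$. For every integer $\tau$ with $8/v\le\tau\le1/(192U)$,
$$\langle I_\tau\rangle\ge N\,\frac{vr}{2^{12}U^2}.$$

**Proof**: Put $x=v\tau\ge8$ and $s=t-2\tau$. For each AS, define a stopped sum of its centered alarms:
$$Z_i=\sum_{k=s}^{s+\tau-1}\chi_{i,k}\xi_{i,k},\qquad\chi_{i,k}=a_{i,k}\,\mathbf 1\Big\{\Big|\sum_{l=s}^{k-1}\chi_{i,l}\xi_{i,l}\Big|<x\Big\}.$$
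Then $|Z_i|\le x+1\le2x$ and $\mathbb EZ_i^2\le x$. If the indicator ever vanishes, then $|Z_i|\ge x$, which has probability at most $1/x\le1/8$. So $\mathbb E\chi_{i,k}\ge\mathbb Ea_{i,k}-1/8$. Let $G_i=\mathbb E[Z_i\mid\mathcal F_s,\theta_t]$.

We first bound $G$ from above. Given $\mathcal F_k$, the variables $\xi_{1,k},\dots,\xi_{N,k}$ are independent and centered, with variance $v$. The inequality $\exp(y)\le1+y+y^2$ for $|y|\le1$ therefore gives
$$\mathbb E[\exp(z\cdot Z)\mid\mathcal F_s]\le\exp(x\|z\|_2^2)\qquad\text{for all }z\in[-1,1]^N.$$
Use the variational inequality $\mathrm{KL}(P\|P')\ge\mathbb E_PX-\ln\mathbb E_{P'}\exp X$. Take $P$ and $P'$ to be the laws of $Z$ given $(\mathcal F_s,\theta_t)$ and given $\mathcal F_s$, and take $X=z\cdot Z$ with $z=G/(2x)$. The divergence is then at least $\|G\|_2^2/(4x)$. Since $Z$ is $\mathcal F_{t-\tau}$-measurable, averaging gives
$$\frac1{4x}\sum_i\mathbb EG_i^2\le I(\theta_t;Z\mid\mathcal F_s)\le I_\tau(t). \tag{6}$$

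We now bound $G$ from below. Write $V_{i,t}-V_{i,s}=S_i+S_i'$, where $S_i$ and $S_i'$ are the sums of $m_{i,k}$ and $d_{i,k}$ over $s\le k<t$. Martingale differences at different dates are orthogonal, so Lemma 1 gives
$$\langle S^2\rangle\le64\tau U^2/r,\qquad\langle|S'|\rangle\le12\tau U,$$
$$\langle SZ\rangle\ge\tau\big[v(1-e-\tfrac18)-\tfrac v8-4U\big]\ge x/2.$$
The sum $S_i+S_i'$ is a function of $(\theta_s,\theta_t)$, so it is orthogonal to $Z_i-G_i$. Since $|Z_i-G_i|\le4x$,
$$\frac x2\le\langle SZ\rangle\le\langle SG\rangle+4x\cdot12\tau U\le\sqrt{\langle S^2\rangle\langle G^2\rangle}+\frac x4.$$
Thus $\langle G^2\rangle\ge xvr/(2^{10}U^2)$, and (6) completes the proof. □

### *C. The cost of limited memory*

**Theorem 1**: Suppose that $b_i^{\rm out}\ge\underline b>1$ for all $i$, and let $h^{-1/2}\le B\le\infty$. Every IC public rating system with $B$ bits per AS satisfies
$$L\ \ge\ 2^{-13}\,\frac{\underline b-1}{\underline b+1}\,\min\{1,\ g\,\Phi(h,B)\}.$$

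**Proof**: If $e>1/8$, the claim follows from (3). Assume $e\le1/8$ and put $\eta=U/\epsilon$, so that $DU=g\eta$. By (3), it suffices to show that $\eta\ge2^{-13}\Phi$ for every admissible $U$.

This holds if $\eta\ge2^{-12}h^{-1/8}$, because $\Phi\le2h^{-1/8}$. So suppose that $\eta<2^{-12}h^{-1/8}$. Since $v\ge\epsilon/2$, we have $U\le v/32$ and $vr/\epsilon^2\ge1/(2h)$.

By Lemma 1 and Cauchy–Schwarz,
$$\tfrac58v\le\langle a\,m\,\xi\rangle\le\sqrt{32U^2v/r}.$$
Hence $U^2\ge vr/100$, and so
$$\eta^2\ge\frac1{200h}. \tag{7}$$

Now take $\tau_j=2^j\lceil8/v\rceil\le9\cdot2^j/v$ for $j\ge0$. The number of indices with $\tau_j\le1/(192U)$ is at least
$$\log_2\frac v{1728U}\ge\log_2\frac{2^{-12}}\eta\ge\frac{\log_2h}8.$$
The sum of $I_{\tau_j}(t)$ over these indices telescopes, and so it is at most $H(\theta_t)\le BN$. Lemma 2 gives
$$B\ge\frac{vr}{2^{12}U^2}\cdot\frac{\log_2h}8,\qquad\text{hence}\qquad\eta^2\ge\frac{\log_2h}{2^{16}Bh}. \tag{8}$$
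Adding (7) and (8) yields $\eta^2\ge2^{-17}\Phi^2$. □

Theorem 1 separates two sources of loss. Inequality (7) is due to discounting and holds for any amount of memory. Inequality (8) is due to memory, and it is the larger in order of magnitude unless the RA keeps $\Omega(\log h)$ bits per AS. The bound does not weaken as $N$ grows, so compressing many ASs' records together cannot avoid it.

### *D. Separate assessment and small collections*

**Theorem 2**: Suppose that $b_i^{\rm out}\ge\underline b>1$ for all $i$. Every IC $K$-level system with separate assessment satisfies
$$L\ge\frac18\,\frac{\underline b-1}{\underline b+1}\,\min\{1,g/K\}.$$
Every IC public rating system with $B$ bits per AS satisfies the same bound with $2^{BN}$ in place of $K$.

**Proof**: Again we may assume $e\le1/8$. Under separate assessment and compliance, the rating processes of different ASs are independent. Fix $i$. Obtain a process $\theta'$ from $\theta$ by replacing the ratings and alarms of AS $i$ with an independent copy. The two processes have the same law. Primes will denote quantities evaluated along $\theta'$. Let $\Delta_t=\mathbb E|w_{i,t}-w'_{i,t}|$.

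Given $(\theta_t,\theta'_t)$, Jensen's inequality bounds the conditional mean of $|w_{i,t+1}-w'_{i,t+1}|$ from below by $|\bar w_{i,t}-\bar w'_{i,t}|$. This bound is zero on the event $E_{i,t}=\{\theta_t=\theta'_t,\ a_{i,t}=1\}$. On that event we condition also on the two alarms of AS $i$. They differ with probability $2v$, and then the conditional means differ by at least 1, by (2). Therefore
$$\Delta_{t+1}\ge\Delta_t-2\,\mathbb E|\bar w_{i,t}-w_{i,t}|+2v\,\mathbb P(E_{i,t}).$$
Furthermore,
$$\mathbb P(E_{i,t})=\sum_{k=1}^K\mathbb P(\theta_{i,t}=k)\,\mathbb P(\theta_{i,t}=k,\,a_{i,t}=1)\ge\frac{\mathbb P(a_{i,t}=1)^2}K.$$
Averaging over $i$ and $t$ and using (4), we get $4U\ge2v(1-e)^2/K$. Thus $U\ge\epsilon/(8K)$, and (3) gives the first claim.

For the second claim, let $\theta'$ be an independent copy of the whole process and repeat the argument, summing over $\Theta_t$ in the last display. □

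Under Assumptions 1 and 2, the design of [1] is therefore optimal up to a constant factor among binary systems with separate assessment. Any larger gain with binary ratings requires coupling the ratings of different ASs.

## IV. Rating Systems that Attain the Bounds

In this section, Assumptions 1 and 2 hold. In particular, $D\le\overline b$.

### *A. Team rating systems*

**Definition 3**: A partition of the ASs into teams is *$n$-admissible* if each team has at most $n$ members and every AS $i$ satisfies $\sum_{j\text{ in }i\text{'s team}}b_{j,i}\le1/2$.

**Lemma 3**: Let $k_0=\lceil2\overline b\rceil$. For every $n\ge1$, there is an $n$-admissible partition with at most $N/n+k_0^2$ teams.

**Proof**: We use the two-pass coloring argument of [4]. Process the ASs in increasing order. Give AS $i$ the one of $k_0$ colors that minimizes the sum of $b_{j,i}$ over $j<i$ of that color. Assign a second color in the same way in decreasing order, using $j>i$. The ASs that share both colors with $i$ contribute at most $b_i^{\rm in}/k_0\le1/2$. Split each of the $k_0^2$ classes into teams of size $n$ and at most one smaller team. □

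Fix the constants
$$\gamma=\min\Big\{\frac16,\frac{\underline b-1}4\Big\},\qquad A=\frac{2\overline b}\gamma,\qquad\Gamma=1+\overline b,$$
and an integer $Q\ge2$ with $2^{1-Q}\underline b\le(\underline b-1)/2$.

Given an $n$-admissible partition and an integer $M\ge An$, the *team rating system* has the following components.

**(1) State.** Each team has a *score* $x\in\{-M,\dots,M\}$ and a *level* $z\in\{-Q,\dots,1\}$.

**(2) Recommendations.** A team is *exempt* if $z\in\{-Q,1\}$. Members of exempt teams do not deploy, and all other ASs do. A team is *penalized* if $z<0$. Deploying senders use quality $\overline p$ toward members of penalized teams and $\underline p$ toward everyone else.

**(3) Assessment.** Each team is updated in three steps, with randomness that is independent across teams and periods.

1. *Score.* If the team is not exempt, let $Y$ count its members' alarms, padded to $n$ trials with simulated Bernoulli($\epsilon$) alarms. If it is exempt, simulate all $n$ trials. Draw $Y'\sim\mathrm{Bin}(n,\epsilon)$ and put $\tilde x=x+Y'-Y$. The new score $x'$ is $\tilde x$ clipped to $[-M,M]$. The *overflow* is $o=\tilde x-x'$.
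2. *Tick.* A tick occurs with probability $1/M$. It moves a nonzero level one step toward 0.
3. *Carry.* Draw $\omega$ uniformly from $[0,1]$. A carry occurs if $\omega<A|o|/M$. It adds the sign of $o$ to the level, which is then clipped to $[-Q,1]$.

Under compliance, the teams evolve independently. The increments $Y'-Y$ are i.i.d. whatever the state, are at most $n$ in absolute value, and have mean 0 and variance $\sigma^2=2nv$. Note that $n\epsilon\le\sigma^2\le n/2$.

Level 1 is a reward. Level $-Q$ is exempt because no further punishment can be threatened there. The levels in between deal with a difficulty caused by the network: a penalty has no effect while the senders are themselves exempt. With $Q$ levels, the last part of a long penalty is served after such exemptions have most likely ended.

### *B. Incentive compatibility and loss*

**Lemma 4**: From any state, for any $k\ge1$ and $0<d\le M$, the expected number of carries of a team in $k$ updates under compliance is at most
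$$\frac AM\Big(\frac d2+\frac{k\sigma^2}{2d}\Big).$$

**Proof**: Let $F(x)=(\max\{0,|x|-M+d\})^2$. Its derivative is 2-Lipschitz, so $\mathbb E[F(\tilde x)\mid x]\le F(x)+\sigma^2$. Also $F(\tilde x)-F(x')\ge2d|o|$, and $0\le F\le d^2$ on $[-M,M]$. Summing over the updates gives $2d\,\mathbb E\sum|o|\le d^2+k\sigma^2$. Each update has a carry with conditional probability $A|o|/M$. □

**Lemma 5**: There is a constant $C_0\ge A$, depending only on $\underline b$ and $\overline b$, with the following property. If
$$C_0n\le M\le\sqrt{nh}/3, \tag{9}$$
then raising a team's level from $z\le0$ to $z+1$, with the rest of the state fixed, increases each member's continuation value by at least $\gamma M$.

**Proof**: Condition (9) forces $h\ge9$. Hence $r=\epsilon/h$ and $rM\le n/(9M)$. Choose an integer $\ell\ge2Q$ with $5\Gamma\ell\exp(-\ell/8)\le\gamma/2$, and put
$$\pi_0=A\ell\sqrt{n/M},\qquad\pi=\pi_0+\exp(-\ell/8).$$
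If $C_0$ is large enough, then
$$\Gamma\ell\,(r\ell M+5\pi)\le\gamma, \tag{10}$$
and in particular $\pi\le1/2$.

Call $\ell M$ consecutive updates a *window*. By Lemma 4 with $d=\sqrt{nM}$, a given team has a carry in a window with probability at most $\pi_0$. By the Chernoff bound, it has fewer than $Q$ ticks with probability at most $\exp(-\ell/8)$.

*Removing the carries.* Start two copies of the system with the team at levels $z+1$ and $z$. Give them the same increments, ticks and draws $\omega$, and the same evolution of all other teams. Fix a member $i$. Let $X_k$ be its payoff in the upper copy minus its payoff in the lower copy after $k$ updates, so that $|X_k|\le\Gamma$. Let $X_k^0$ be the same difference when this team's carries are suppressed.

A window with no carry and at least $Q$ ticks brings both levels to 0, after which the copies coincide. So the copies still differ after $m$ windows with probability at most $\pi^m$. Accounting for discounting and carries in the first window, and then for all later windows, we obtain
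$$\Big|\mathbb E\sum_{k\ge0}\delta^kX_k-\mathbb E\sum_{k<\ell M}X_k^0\Big|\le\Gamma\ell M\,(r\ell M+2\pi_0+2\pi). \tag{11}$$

*The difference without carries.* Let $q=1/M\le1/2$, and let $R_k$ be the team's number of ticks in the first $k$ updates. Fix $1\le j\le Q$. The expected time spent at $R_k=j-1$ is $M$, and so
$$M(1-\exp(-\ell/8))\le\sum_{k<\ell M}\mathbb P(R_k=j-1)\le M.$$
The negative binomial series gives
$$\sum_{k\ge0}\mathbb P(R_k=j-1)(1-q)^k=\frac{(1-q)^{j-1}}{q(2-q)^j}\le\tfrac23\,2^{1-j}M.$$

If $z=0$, the upper copy is exempt until the first tick. Member $i$ then saves 1 per period and, by admissibility, loses at most $1/2$ through its teammates. Hence $\mathbb E\sum_{k<\ell M}X_k^0\ge M(1-\pi)/2$.

If $z=-j$ with $1\le j\le Q$, then
$$X_k^0=\mathbf 1\{R_k=j-1\}\Big(b_i^{\rm in}-\sum_{l\in\mathcal E_k}b_{l,i}\Big)-\mathbf 1\{j=Q,\ R_k=0\},$$
where $\mathcal E_k$ is the set of exempt ASs in other teams after $k$ updates. A tick ends an exemption, and only a carry can start one. So for $k<\ell M$, each other team is exempt with probability at most $(1-q)^k+\pi_0$, independently of $R_k$. Thus
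$$\frac1M\,\mathbb E\sum_{k<\ell M}X_k^0\ge b_i^{\rm in}\big(1-\tfrac23\,2^{1-j}-\pi\big)-\mathbf 1\{j=Q\}.$$
The right side is at least $1/3-\overline b\pi$ if $j<Q$. By the choice of $Q$, it is at least $(\underline b-1)/2-\overline b\pi$ if $j=Q$.

In every case, $\mathbb E\sum_{k<\ell M}X_k^0\ge(2\gamma-\Gamma\pi)M$. Together with (10) and (11), this proves the lemma. □

**Proposition 1**: Under (9), the team rating system is IC and has loss $L\le2A\overline b\,\epsilon n/M$.

**Proof**: The alarms of an exempt AS are ignored, so (2) holds for it.

Let AS $i$ be non-exempt. Couple two copies of the system that differ only in that $y_i=0$ in the first and $y_i=1$ in the second at the current update, which we number 0. The unclipped scores of $i$'s team then satisfy $\tilde x^+=\tilde x^-+1$. Let $\tau\ge0$ be the first update at which $\tilde x^-\notin[-M,M-1]$.

Before update $\tau$, neither copy overflows. The scores therefore stay one apart, the levels agree and lie in $\{-Q+1,\dots,0\}$, and the payoffs agree.

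At update $\tau$, both scores are clipped to the same endpoint. The overflows differ by one and do not have opposite signs. With conditional probability $A/M$, exactly one copy has a carry, and the first copy ends one level above the second. Otherwise the two states coincide. By Lemma 5, the left side of (2) is at least
$$\mathbb E[\delta^\tau]\cdot\frac AM\cdot\gamma M=2\overline b\,\mathbb E[\delta^\tau].$$
From update 0 to update $\tau$, the sequence $\tilde x^-$ is a centered random walk bounded in absolute value by $M+n\le2M$. Optional stopping gives $\sigma^2\,\mathbb E\tau\le4M^2$. Hence
$$\mathbb E[\delta^\tau]\ge1-r\,\mathbb E\tau\ge1-\frac{4M^2}{nh}\ge\frac12.$$
Since $D\le\overline b$, condition (2) holds.

It remains to bound the loss. A tick at a nonzero level lowers $|z|$ by one, and a carry raises $|z|$ by at most one. By Lemma 4 with $d=M$, the long-run rate of carries is at most $A\sigma^2/(2M^2)$. A team therefore spends a long-run expected fraction of at most $A\sigma^2/(2M)\le A\epsilon n/M$ of its periods at nonzero levels.

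The total loss in a period is at most the sum of $b_i^{\rm in}+b_i^{\rm out}$ over the ASs at nonzero levels. The claim follows because $\sum_ib_i^{\rm out}=\sum_ib_i^{\rm in}\le N\overline b$. □

A wider score range makes penalties and exemptions rarer, but it also delays them. The largest range that the incentive argument permits is of order $\sqrt{nh}$, and it gives a loss of order $\epsilon\sqrt{n/h}$.

### *C. The optimal loss*

Let $L^*(B)$ be the infimum of the loss over IC public rating systems with $B$ bits per AS. Let $L^*_{\rm sep}(K)$ be the infimum over IC $K$-level systems with separate assessment.

**Theorem 3**: Under Assumptions 1 and 2, there are constants $C_1$ and $h_0$, depending only on $\underline b$ and $\overline b$, for which the following hold on every topology.

1. Let $h^{-1/2}\le B<\infty$ and $BN\ge C_1\log_2h$, and suppose that $B\ge1$ or $h\ge h_0$. Then $L^*(B)\asymp g\,\Phi(h,B)$. In particular, for $K\ge2$ and $N\ge C_1\log_Kh$, the optimal loss of $K$-level systems is
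$$\asymp\ g\sqrt{\frac{1+\log_Kh}h}.$$
2. For every $K\ge2$ and every $N$,
$$L^*_{\rm sep}(K)\asymp g\Big(\frac1K+\frac1{\sqrt h}\Big).$$

**Proof**: We have $g\le\overline b/2$ and $\Phi\le2$, so the minima with 1 in Theorems 1 and 2 affect only the constants. Those theorems give both lower bounds.

For the upper bound in part 1, take $n=\lceil2(\log_2h)/B\rceil$ and $M=\lfloor\sqrt{nh}/3\rfloor$. Then $n/h\le2\Phi^2\le8h^{-1/4}$. Hence $M\le h^{7/8}$, and $n/M\to0$ as $h\to\infty$, uniformly in $B$. For $h\ge h_0$, condition (9) holds and each team has $(2M+1)(Q+2)\le h$ states.

Use the partition of Lemma 3 and set $C_1=2k_0^2$. The base-2 logarithm of the total number of states is at most
$$(N/n+k_0^2)\log_2h\le BN.$$
When $B=\log_2K$, the states can therefore be encoded as rating profiles, with unused profiles treated as copies of a fixed state. Proposition 1 gives $L\lesssim\epsilon\sqrt{n/h}\lesssim g\Phi$. If $h<h_0$ and $B\ge1$, the design of [1] has loss at most $\overline bg\le\overline b\sqrt{h_0}\,g\Phi$.

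For part 2, use teams of size one, which are admissible and have separate assessment. Take
$$M=\min\big\{\lfloor\sqrt h/3\rfloor,\ \lfloor K/(3Q+6)\rfloor\big\}.$$
If $M\ge C_0$, each AS needs at most $K$ states, and Proposition 1 gives $L\lesssim\epsilon/M$, as required. Otherwise $1/K+1/\sqrt h\gtrsim1$, and the design of [1] suffices. □

Theorem 3 has several consequences.

First, in a large collection the design of [1] can be improved by a factor of order $\sqrt{h/\log h}$ without enlarging its rating set. For large $h$, it can be improved even with far less memory: $B=h^{-1/2}$ gives a loss of order $g\,h^{-1/4}\sqrt{\log h}$.

Second, binary ratings fall short of unrestricted ones by a factor of order $\sqrt{\log h}$. To come within a constant factor of the unrestricted optimum, $K$ must be at least a fixed positive power of $h$. It is remarked in [1, footnote 5] that binary ratings are optimal in some scenarios. For large $h$, this cannot extend to systems in which deployment depends on the ratings.

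Third, the size condition is necessary up to its constant. If $B\ge1$ and $BN\le\frac13\log_2h$, then Theorem 2 gives $L\gtrsim gh^{-1/3}$, which exceeds $g\Phi$ by an unbounded factor as $h\to\infty$.

## V. Illustrative Results

### *A. A fixed assessment period*

Fix $T$ and $\epsilon$, and let $\beta\to0$, so that $h$ is proportional to $1/(1-\delta)$. Table 1 lists the resulting rates under the conditions of Theorem 3.

| Class of rating systems | Order of the optimal loss per AS |
|---|---|
| Design of [1] | $1$ |
| $K$ levels, separate assessment | $1/K+\sqrt{1-\delta}$ |
| Two levels, arbitrary assessment | $\sqrt{(1-\delta)\log\frac1{1-\delta}}$ |
| Unrestricted public memory | $\sqrt{1-\delta}$ |

Table 1. Optimal losses for a fixed monitoring error.

### *B. An optimized assessment period*

In [1], the RA also chooses $T$, and longer periods give more accurate signals. This is a second way of averaging out errors, and it may make the first one unnecessary. We compare the two for the family
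$$\epsilon(T)=\tfrac12(1+T)^{-\alpha},\qquad\alpha>0.$$
After a change of time unit, the monitoring technology simulated in [1] is the case $\alpha=1$. In this subsection, constants may also depend on $\alpha$.

**Proposition 2**: Suppose that Assumption 1 holds, $K\ge2$, $\beta$ is sufficiently small, and $N\ge C\log_2(1/\beta)$ for a sufficiently large constant $C$. With $T>0$ optimized, the design of [1] has loss $\asymp\beta^\alpha$. The optimal loss over all $T>0$ and all IC $K$-level systems is
$$\asymp\ \begin{cases}\beta^\alpha,&\alpha\ge1/2,\\[2pt]\sqrt{\beta\,(1+\log_K(1/\beta))},&\alpha<1/2.\end{cases}$$

**Proof**: For $\beta\le1$ and every $T$,
$$g\ge\tfrac12\beta^\alpha\exp(\beta T)(1+\beta T)^{-\alpha}\gtrsim\beta^\alpha.$$
At $T=(\ln\underline b)/(2\beta)$, Assumption 2 holds for small $\beta$ and $g\lesssim\beta^\alpha$. This proves the claim about [1], and the upper bound for $\alpha\ge1/2$.

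For $\alpha<1/2$, fix $T$ with $1/(1-2\epsilon(T))<\underline b$. For small $\beta$, Assumption 2 holds and $h\asymp1/\beta$, so Theorem 3 gives the upper bound.

For the lower bounds, Theorem 1 shows that it suffices to bound $g\Phi$ from below for every $T$. If $h=2$, then $g\Phi\gtrsim\beta^\alpha$, which is enough in both cases. If $h>2$, then $r<1/4$, so $\beta T<1$ and $r\ge\beta T/2$. Hence
$$\frac{g^2}h=\epsilon rD^2\ge\frac{\beta T\epsilon}{2(1-2\epsilon)^2}\gtrsim\beta(1+T)^{1-\alpha}, \tag{12}$$
where for $T\le1$ we used $1-2\epsilon\le\alpha T$.

For $1/2\le\alpha\le1$, the right side of (12) is at least $\beta$. For $\alpha>1$, it is $\gtrsim\beta^\alpha$, since $1+T\le2/\beta$. In both cases it is $\gtrsim\beta^{2\alpha}$.

Now let $\alpha<1/2$. If $1+T\ge\beta^{-1/4}$, the right side of (12) is at least $\beta^{7/8}\gtrsim\beta(1+\log_2(1/\beta))$. Otherwise $\epsilon\ge\beta^{1/8}/2$ and $r\le\beta^{3/4}$, so $h\ge\beta^{-1/2}$ for small $\beta$. Then (12) gives $g^2\Phi^2\gtrsim\beta(1+\log_K(1/\beta))$. □

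The lower bound for $\alpha\ge1/2$ makes no use of the memory limit. Thus, for the monitoring technology simulated in [1], no public rating system of any size improves on the order of its loss as $\beta\to0$. For $\alpha<1/2$, binary team ratings improve on it by a polynomial factor in $1/\beta$.

## VI. Related Works

The game, the benchmark and the factor $g$ are from [1]. Xu, Song and van der Schaar [5] study multi-level ratings on networks, with separate assessment. Dellarocas [6] shows that very short feedback records are optimal for one long-lived seller facing short-lived buyers. Xiao and van der Schaar [7] approach the social optimum with binary labels in a service exchange game. Their recommendations depend on the history of rating distributions, so their platform remembers more than the labels. Our bounds count the RA's entire state.

With unrestricted memory, approximate efficiency under imperfect public monitoring is the subject of the folk theorem of Fudenberg, Levine and Maskin [8]. Square-root rates of convergence are studied by Hörner and Takahashi [2] and by Sugaya and Wolitzky [3]. We do not claim the exponent $1/2$ in (7) as new. The use of longer review periods to reduce wasteful punishment goes back to Abreu, Milgrom and Pearce [9].

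The closest information bound that we know of is due to Sugaya and Wolitzky [10]. They show that cooperation among many players fails when the per-capita channel capacity of the monitoring structure is much smaller than the discount rate. Their constraint limits what is observed in each period, while ours limits what is retained from all past periods together. With one bit per AS and patient ASs, their obstruction is absent, yet Theorem 1 shows that memory still changes the rate of convergence.

Decomposing the entropy of a memory state over past time scales is an idea from streaming lower bounds. It appears in the work of Braverman, Garg and Woodruff [11] on the coin problem and in that of Aden-Ali, Han, Nelson and Yu [12] on approximate counting; see also the direct sum theorems in [13]. Those results concern algorithms that must estimate individual counts accurately. An RA has no such obligation, and the team system does not meet it. Lemmas 1 and 2 derive the required information from incentive constraints and welfare alone.

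The construction also uses known ingredients: collective incentives [14], bounded favor counters [15], shirking as a reward or a suspension [16], probabilistic increments [17] and majority coloring [4]. To our knowledge, the tradeoff between bits per player and efficiency in Theorems 1 and 3 has not appeared before.

## VII. Conclusions

We determined, up to constant factors and under the conditions of Theorem 3, the smallest security loss that public ratings with a given number of levels can achieve in the game of [1]. Pooling the ratings in teams reduces the loss by a factor of order $\sqrt{h/(1+\log_Kh)}$, and no other use of the same memory does better. The constants are large and have not been optimized, so the results describe orders of growth and do not rank designs for the small networks simulated in [1]. The proofs rely on a public state and on independent monitoring errors. Hidden states and correlated errors are not covered.
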